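# Topological transitions of diffusion geometry in Girvan–Newman networks of logarithmic degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistence diagrams built from diffusion are used to characterize networks, but little is known about what their holes measure. We answer this question for Girvan–Newman networks with $N$ nodes, a fixed number $q$ of communities, and mean degree $c\log N$, $c>1$. Over a long range of timescales, the diffusion point cloud, rescaled to unit diameter, converges to a union of $q$ Kullback–Leibler balls. As the communities mix, this shape undergoes $q-1$ sharp transitions, passing from separate components to loops, voids, and higher holes. We prove that these transitions are information-theoretic thresholds. Away from the transition points, and for $1\le l\le q-2$, the shape has $l$-dimensional holes exactly when the best estimator can confine the community of every node to $l+1$ candidates and no fewer. The holes appear at the timescale $(1+o(1))\log N/(2\theta)$, where $\theta$ is the community eigenvalue, and disappear at timescales of order $\sqrt{N\log N}$. More generally, for noncritical block models with the same expected degree in every community and a positive invertible block matrix, one simplicial complex determines both the attainable candidate lists and the limiting homotopy type of the Laplacian eigenmap.

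## I. Introduction

Topological methods are attractive in network science because loops and voids promise information that pairwise statistics miss. Building on diffusion geometry [1], Tran, Vo, and Hasegawa [2] represented each node by the distribution of a random walker at time $\tau$ and followed the persistent homology of these points as $\tau$ varied. On Girvan–Newman (GN) networks [3], they detected a transition in the one-dimensional diagrams as the mixing between communities increased. They also proposed a spectral rule for the largest timescale worth examining. Their experiments raise three questions. Which holes does community structure create? What do these holes say about the network? At which timescales can they be seen?

Here we answer these questions asymptotically for GN networks with a fixed number $q$ of communities and mean degree $c\log N$, $c>1$, with the point cloud rescaled to unit diameter. At first sight there is little to find. Once diffusion has resolved the communities, all but a vanishing fraction of the nodes gather near $q$ points. A persistence diagram, however, responds to every node, and the rare nodes with unusual neighborhoods fill a region comparable in size to the whole cloud. We show that this region is a union of $q$ Kullback–Leibler balls of radius $\log[c/(c-1)]$.

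As the mixing increases, the balls meet in pairs, then in triples, and so on. Each new order of intersection fills the existing holes and, except for the last, creates holes of the next dimension. The first transition is the known threshold for exact recovery of the communities [4–6]. We prove that the others are thresholds for *list recovery*, in which every node must be given a short list containing its community. Thus loops mean that every node can be narrowed down to two communities, but not to one. Voids mean that three candidates are necessary and sufficient.

We also determine when these holes appear and disappear along the timescale axis. Finally, we extend the link between topology and recovery to the Laplacian eigenmap of block models that have equal expected degrees and a positive invertible block matrix.

## II. Method

### A. Normalized scale-variant features

Consider a network on $N$ nodes with adjacency matrix $A$, positive degrees $d_i$, degree matrix $D$, and transition matrix $P=D^{-1}A$. As in Ref. [2], the diffusion point cloud $X(\tau)\subset\mathbb R^N$ consists of the rows of $e^{-\tau(I-P)}$, with the Euclidean distance.

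For a compact metric space $X$, let $\widehat X$ be $X$ rescaled to diameter one. Let $\mathcal D_l(X)$ be the $l$-dimensional Vietoris–Rips persistence diagram of $\widehat X$, over any fixed field. On logarithmic birth and death axes, this normalization is a translation. We use the stability theorem of Ref. [7]: the bottleneck distance $d_{\rm B}$ between the Vietoris–Rips diagrams of two compact metric spaces is at most twice their Gromov–Hausdorff distance $d_{\rm GH}$.

We single out holes that are born at a vanishing scale and survive to a macroscopic one. A sequence of random clouds has $b$ *primary $l$-dimensional holes* if there is $\rho_0>0$ with the following property. For all fixed $0<2\eta<\rho<\rho_0$, with high probability, $\mathcal D_l$ has exactly $b$ points with birth-scale at most $\eta$ and death-scale greater than $\rho$. "With high probability" (whp) means with probability tending to one as $N\to\infty$.

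### B. Block models

Fix $q\ge2$, a constant $c>1$, and a positive rational probability vector $\pi$ on $[q]=\{1,\dots,q\}$. Fix also an invertible stochastic matrix $B$ with positive entries and $\pi_aB_{ab}=\pi_bB_{ba}$. Put $d=c\log N$.

The labels $\sigma_i\in[q]$ are uniformly random subject to community $a$ having $\pi_aN$ nodes, where $N$ is such that these sizes are integers. Given the labels, nodes with labels $a$ and $b$ are joined independently with probability
$$p_{ab}=\frac{d\,B_{ab}}{\pi_bN}.$$
Every node has expected degree $d+o(1)$. Throughout, *block model* refers to these assumptions.

Let the columns of the $q\times(q-1)$ matrix $\Phi$ be the nonconstant eigenvectors of $B$, orthonormal for the weights $\pi$. Then $B\Phi=\Phi\Theta$, where $\Theta$ is diagonal with entries in $(-1,1)\setminus\{0\}$. The rows $\phi_a$ of $\Phi$ are affinely independent, and $B_{ab}/\pi_b=1+\phi_a\Theta\phi_b^\top$.

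The *GN model* has uniform $\pi$, with $cB_{aa}=\alpha$ and $cB_{ab}=\beta$ for $a\ne b$, where $\alpha>\beta>0$. In this case
$$c=\alpha+(q-1)\beta,\qquad r:=\frac{p_{\rm out}}{p_{\rm in}}=\frac\beta\alpha,\qquad \Theta=\theta I,\quad \theta=\frac{\alpha-\beta}{c}.$$

### C. The confusion complex

Let $\Delta$ be the simplex of probability vectors on $[q]$, and let $B_a$ be row $a$ of $B$. With $\mathrm{KL}(x\|y)=\sum_bx_b\log(x_b/y_b)$, define
$$K_a=\Big\{x\in\Delta:\ \mathrm{KL}(x\|B_a)\le\log\frac c{c-1}\Big\},\qquad K=\bigcup_{a}K_a. \tag{1}$$
We give $K$ the Euclidean distance. The *confusion complex* $\mathcal C$ is the nerve of these balls: a nonempty set $S\subseteq[q]$ is a face if $\bigcap_{a\in S}K_a\neq\emptyset$.

The nerve theorem states that a finite union of compact convex sets is homotopy equivalent to its nerve, compatibly with inclusions of such families [8]. Hence $K\simeq\mathcal C$.

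Equivalently, $S$ is a face if and only if $\mathcal I(S)\le1$, where
$$\mathcal I(S)=c\big(1-e^{-\kappa(S)}\big),\qquad \kappa(S)=\min_{x\in\Delta}\max_{a\in S}\mathrm{KL}(x\|B_a). \tag{2}$$
The model is *noncritical* if no $S$ has $\mathcal I(S)=1$.

For the GN model, let $|S|=m$ and $y_b=\prod_{a\in S}B_{ab}^{1/m}$. The average of $\mathrm{KL}(x\|B_a)$ over $a\in S$ is $\mathrm{KL}(x\,\|\,y/|y|_1)-\log|y|_1$. At $x=y/|y|_1$ the $m$ divergences are equal by symmetry. Therefore $\kappa(S)=-\log|y|_1$, and $\mathcal I(S)$ equals
$$\mathcal I_m=\alpha+(m-1)\beta-m\,\alpha^{1/m}\beta^{1-1/m}. \tag{3}$$
Since $m(t^{1/m}-1)$ strictly decreases in $m$ for $t>1$, we have $0=\mathcal I_1<\mathcal I_2<\dots<\mathcal I_q$.

## III. Results

### A. Transitions under variation of the model parameters

For the GN model, set
$$\tau_\pm=\frac{\log N}{2\theta}\pm(\log N)^{2/3},\qquad \tau_\dagger=\sqrt{Nd}.$$
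Let $\omega=\omega(N)$ tend to infinity arbitrarily slowly.

**Theorem 1.** *In the GN model,*
$$\sup_{\tau_+\le\tau\le\tau_\dagger/\omega}d_{\rm GH}\big(\widehat{X(\tau)},\widehat K\big)\to0\quad\text{in probability}. \tag{4}$$
*Hence $\mathcal D_l(X(\tau))\to\mathcal D_l(K)$ uniformly on this range, for every $l$. Let $k$ be the largest $m\le q$ with $\mathcal I_m\le1$. Simultaneously for all $\tau$ in this range, the primary holes are as follows.*

- *If $k=1$, there are $q$ in dimension zero and no others.*
- *If $k\ge2$, there is one in dimension zero, there are $\binom{q-1}{k}$ in dimension $k-1$, and there are no others.*

The proof is in Appendices A–D. For fixed $c$ and $m\ge2$, the quantity $\mathcal I_m$ decreases strictly from $c$ to $0$ as $r$ goes from $0$ to $1$. All $q$ phases therefore occur for every $c>1$. In particular, when $q\ge3$, primary loops exist precisely when
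$$(\sqrt\alpha-\sqrt\beta)^2\le1<\alpha+2\beta-3\alpha^{1/3}\beta^{2/3}.$$

The customary GN benchmark has $N=128$, $q=4$, and mean degree 16. Substituting $c=16/\log128$ in Eq. (3) gives the following approximate phases. The last column uses Theorem 2 below.

| Mixing ratio $r$ | Topology of $K$ | Least list size |
|---|---|---|
| below 0.125 | four components | 1 |
| 0.125 to 0.155 | three loops | 2 |
| 0.155 to 0.167 | one void | 3 |
| above 0.167 | contractible | 4 |

For 128 nodes, Ref. [2] located the transition of the one-dimensional diagrams at $r=0.12$. This agreement is only suggestive: the networks are small, their mean degree is not stated there, and the statistic used there involves unnormalized diagrams.

### B. Identification of communities by lists

A *symmetry* of a block model is a permutation of $[q]$ preserving $\pi$ and $B$. Labels can be recovered at best up to a symmetry.

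Call a family $\mathcal F$ of subsets of $[q]$ *attainable* if some estimator, given the network and the model parameters, outputs lists $L_1,\dots,L_N\in\mathcal F$ with the following property. Whp there is a symmetry $g$ such that $g(\sigma_i)\in L_i$ for every node $i$. Exact recovery is the case in which $\mathcal F$ consists of the singletons.

**Theorem 2.** *In a noncritical block model, $\mathcal F$ is attainable if and only if every face of $\mathcal C$ is contained in a member of $\mathcal F$. When it is attainable, a polynomial-time estimator attains it. In particular, the least attainable list size is $1+\dim\mathcal C$.*

The proof is in Appendix F. For a noncritical GN model, the least list size is the integer $k$ of Theorem 1. Consequently, on the range of timescales in Eq. (4) and for $1\le l\le q-2$,
$$\text{primary $l$-dimensional holes exist}\iff\text{the least list size is } l+1. \tag{5}$$
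The dimension of a hole in this particular point cloud thus expresses a limit on all estimators, including those with unbounded computing power.

### C. Block models without symmetry

Diffusion suppresses modes with different eigenvalues at different rates. To retain all community modes of a general model, we use the *Laplacian eigenmap*. This is the set of rows of the matrix $\Psi$ whose columns are right eigenvectors of $P$ for the $q-1$ eigenvalues of largest modulus after $1$. We normalize by $\Psi^\top D\Psi=Nd\,I$.

**Theorem 3.** *In every block model, the Laplacian eigenmap converges in probability, in the Gromov–Hausdorff distance, to $K\Phi\Theta^{-1}$, which is homotopy equivalent to $\mathcal C$. Its number of primary $l$-dimensional holes is the $l$th Betti number of $\mathcal C$.*

The proof is in Appendix D.

The resulting topology can be arbitrarily complicated: *every finite simplicial complex is a union of components of the confusion complex of some noncritical block model.* To see this, let $G$ be the adjacency matrix of the bipartite incidence graph between its vertices and maximal faces. Use these $q$ objects as communities, and set
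$$w_{ab}=G_{ab}+t(1+\delta_{ab}),\qquad B_{ab}=\frac{w_{ab}}{\sum_{b'}w_{ab'}},\qquad \pi_a\propto\sum_bw_{ab}.$$
For small rational $t>0$, the matrix $B$ is invertible, because $\det w$ is a nonzero polynomial in $t$.

If $S$ has a common neighbor $b$ in $G$, the point mass at $b$ gives $\kappa(S)\le\log q$. Otherwise, every $x\in\Delta$ has a coordinate $x_b\ge1/q$, and $B_{ab}\le2t$ for some $a\in S$. Then $\kappa(S)\ge q^{-1}\log(1/2t)-\log q$. Choose $c$ with $c/(c-1)>q$, and then take $t$ small. The faces of $\mathcal C$ are now exactly the sets with a common neighbor. Those on the vertex side form the given complex.

### D. The range of useful diffusion timescales

Both ends of the range in Theorem 1 are sharp. Write $\emptyset$ for the diagram with no off-diagonal points.

**Theorem 4.** *In the GN model, the following hold for every $l\ge1$.*

*(a) $\sup_{0<\tau\le\tau_-}d_{\rm B}(\mathcal D_l(X(\tau)),\emptyset)\to0$ in probability.*

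*(b) There is a nondegenerate centered Gaussian element $Z$ of the space of traceless symmetric $(q-1)\times(q-1)$ matrices such that, for each fixed $s>0$, the diagram $\mathcal D_l(X(s\tau_\dagger))$ converges in distribution to $\mathcal D_l(K\Phi e^{sZ})$.*

*(c) $\sup_{\tau\ge\omega\tau_\dagger}d_{\rm B}(\mathcal D_l(X(\tau)),\emptyset)\to0$ in probability.*

The proof is in Appendices C–E. Before $\tau_-$, the Euclidean distance is dominated by probability that remains near the starting node, and the points are almost orthogonal. Near $\tau_\dagger$, the small random splitting of the $q-1$ community eigenvalues begins to deform the cloud. It eventually flattens the cloud onto a line.

The rule of Ref. [2] is to choose $\tau_{\max}\lambda_{\rm sep}\gg1$, where $\lambda_{\rm sep}$ is the first Laplacian eigenvalue above the gap. Here $\lambda_{\rm sep}\to1$, so the rule allows any diverging $\tau_{\max}$. Theorem 4(a) shows that observing the primary loops and voids requires $\tau_{\max}\ge(1-o(1))\log N/(2\theta)$.

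## IV. Concluding remarks and discussion

We have determined the asymptotic normalized diagrams of GN networks of logarithmic degree in all positive dimensions, outside the window $\tau_-<\tau<\tau_+$. Their primary holes record how many communities can be confused at a single node. This gives the nondyadic features of Ref. [2] an exact statistical meaning in this model.

The closest work on recovery is that of Abbe and Sandon [6], who determined which *partitions* of the communities can be recovered exactly. For pairs, Eq. (2) is their Chernoff–Hellinger divergence, and in the noncritical case their finest partition is the set of components of $\mathcal C$. Under our assumptions, Theorem 2 treats arbitrary overlapping lists and so involves the whole complex. Our converse follows their idea of finding nodes with ambiguous neighbor counts. The quantity $\kappa(S)$ is the multivariate Chernoff divergence, known as the error exponent for excluding one of several hypotheses [9]. Nerves of Kullback–Leibler balls were studied by Edelsbrunner and Wagner [10] as a tool for data analysis. Here they arise as the limit of a Euclidean point cloud.

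On the topological side, Solanki, Rubin-Delanchy, and Gallagher [11] proved consistency for persistence diagrams of spectral embeddings of dense graphs. For block models their limit consists of $q$ points. Theorems 1 and 3 show that logarithmic degree produces a different limit, with its own topology. Diffusion distances have also been used for persistent homology of noisy data [12].

Appendix B uses the leave-one-out method of Abbe, Fan, Wang, and Zhong [13]. Deng, Ling, and Strohmer [14] adapted that method to the normalized Laplacian with two communities. The Gaussian splitting in Appendix C has an analogue for deformed Wigner matrices [15].

Several limitations remain. We do not treat $c\le1$ or unequal expected degrees. The holes are carried by a vanishing fraction of the nodes, so they are sensitive to the removal of outliers. Moreover, the statement about the diffusion cloud uses the multiplicity of $\theta$. If the largest nontrivial eigenvalue of $B$ is positive and simple, the argument for Eq. (D2) shows that the normalized cloud is already almost collinear at $\tau_+$. Whether the holes of Theorem 3 then survive in the diffusion cloud at polynomially small relative scales is open.

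## Appendix A: Neighborhood profiles

In the appendices, $C$ denotes a constant depending only on the model, and $X_i$ is row $i$ of a matrix $X$. We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms.

Let $n_i\in\mathbb Z^q$ count the neighbors of $i$ in each community, and let $x_i=n_i/d_i$. For $z\in[0,\infty)^q$, define the continuous function
$$J_a(z)=\sum_b\Big(z_b\log\frac{z_b}{cB_{ab}}-z_b+cB_{ab}\Big).$$
For $x\in\Delta$ and $u>0$,
$$J_a(ux)=u\,\mathrm{KL}(x\|B_a)+u\log(u/c)-u+c. \tag{A1}$$
The minimum over $u$ is $c(1-e^{-\mathrm{KL}(x\|B_a)})$, attained at $u=ce^{-\mathrm{KL}(x\|B_a)}$.

Let $T$ consist of the first $\lfloor N/\log^2N\rfloor$ nodes. Let $T(z)$ be the set of $i\in T$ that have no neighbor in $T$ and satisfy $n_i=\lfloor z\log N\rfloor$, with the floor taken coordinatewise.

**Lemma 1.** *(i) If $J_a(z)<1$, the number of nodes of $T(z)$ with label $a$ tends to infinity in probability.*

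*(ii) There is $\delta\in(0,1/2)$ such that whp $\min_id_i\ge\delta d$.*

*(iii) For each $a$, the set $\{x_i:\sigma_i=a\}$ converges to $K_a$ in Hausdorff distance, in probability.*

*Proof.* Suppose that a vector $n$ has independent binomial coordinates with parameters $(1+o(1))\pi_bN$ and $p_{ab}$. Stirling's formula gives
$$\Pr(n=\lfloor z\log N\rfloor)=N^{-J_a(z)+o(1)}, \tag{A2}$$
uniformly for bounded $z$.

The expected degree inside $T$ is $O(1/\log N)$. Thus whp $(1+o(1))\pi_a|T|$ nodes of $T$ have label $a$ and no neighbor in $T$. Given the labels and the edges inside $T$, these nodes belong to $T(z)$ independently, with the probability in Eq. (A2). The resulting binomial variable has mean $N^{1-J_a(z)+o(1)}$, which proves (i).

By Chernoff's bound, whp all degrees are $O(\log N)$. Only polylogarithmically many count vectors are then possible. Equation (A2) and a union bound show that, for each $\epsilon>0$, whp
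$$J_{\sigma_i}(n_i/\log N)\le1+\epsilon\quad\text{for all }i.$$
Since $J_a(0)=c>1$, this proves (ii).

By Eq. (A1), the same bound gives $\mathrm{KL}(x_i\|B_{\sigma_i})\le\log[c/(c-1-\epsilon)]$ for $\epsilon<c-1$. Compactness then gives $\max_i\operatorname{dist}(x_i,K_{\sigma_i})\to0$.

Conversely, by convexity, the points satisfying the inequality in Eq. (1) strictly are dense in $K_a$. Each such $x$ has $J_a(ux)<1$ for some $u>0$. Applying (i) to a finite net of these points proves (iii). ∎

## Appendix B: Entrywise behavior of the community modes

In Appendices B–E we condition on the labels. Let $\Sigma$ have rows $\phi_{\sigma_i}$, so that $\Sigma^\top\Sigma=NI$ and $\Sigma^\top\mathbf 1=0$. Put
$$\bar A=(p_{\sigma_i\sigma_j})=\frac dN\big(\mathbf 1\mathbf 1^\top+\Sigma\Theta\Sigma^\top\big).$$

We use Theorem 5.2 of Ref. [16]. For independent edges with $N\max p_{ij}\le d'$ and $d'\ge c_0\log N$, it gives $\|A-\mathbb EA\|\le C(t,c_0)\sqrt{d'}$ with probability at least $1-N^{-t}$, for every $t>0$. Hence, for some $C_0$,
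$$\Pr\big(\|A-\bar A\|\le C_0\sqrt d\big)\ge1-N^{-10}. \tag{B1}$$

Call a graph *tame* if $\|A-\bar A\|\le3C_0\sqrt d$. Applying $A-\bar A$ to a coordinate vector and to $\mathbf 1$ shows that a tame graph satisfies
$$\max_id_i\le Cd,\qquad\sum_i(d_i-d)^2\le CNd. \tag{B2}$$

The failure probability in Lemma 1(ii) may be too large for Appendix C, so we regularize the degrees. Set
$$\tilde d_i=\max(d_i,\delta d),\quad \tilde D=\operatorname{diag}(\tilde d_i),\quad H=(\tilde D/d)^{-1/2},\quad M=HAH/d.$$
For a tame graph, $\|H^{\pm1}\|\le C$ and $\|H^{\pm1}-I\|_F\le C\sqrt{N/d}$. The entries of $\bar A/d$ are $O(1/N)$, so
$$\|M-\bar A/d\|\le Cd^{-1/2}. \tag{B3}$$
By Weyl's inequality, $M$ has one eigenvalue near $1$ and $q-1$ eigenvalues near the entries of $\Theta$. All its other eigenvalues are $O(d^{-1/2})$. Let $\Pi$ and $\Pi_0$ be the spectral projections for the second and third groups. Define
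$$U=\Pi\Sigma\,(\Sigma^\top\Pi\Sigma/N)^{-1/2},\quad\Lambda=U^\top MU/N,\quad Y=HU,\quad V=H^{-1}U.$$
Then $\Pi=UU^\top/N$, and
$$AY=\tilde DY\Lambda,\qquad Y^\top\tilde DY=Nd\,I. \tag{B4}$$
Equation (B3) and the Davis–Kahan theorem give
$$\|\Lambda-\Theta\|\le Cd^{-1/2},\qquad\|Y-\Sigma\|_F+\|V-\Sigma\|_F\le C\sqrt{N/d}. \tag{B5}$$

We claim that any two tame graphs $A,A'$ satisfy
$$\|Y'-Y\|_F\le C\mathsf e,\qquad\mathsf e:=\frac{\|(A'-A)Y\|_F+\|(\tilde D'-\tilde D)Y\|_F}{d}. \tag{B6}$$
Indeed, $\tilde U=H'^{-1}Y$ satisfies $\|\tilde U-U\|_F\le C\mathsf e$ and
$$M'\tilde U-\tilde U\Lambda=d^{-1}H'\big[(A'-A)Y-(\tilde D'-\tilde D)Y\Lambda\big].$$
The spectrum of $\Lambda$ is separated by a constant from that of $M'$ on $\ker\Pi'$. Expanding in eigenbases of the two matrices gives $\|(I-\Pi')\tilde U\|_F\le C\mathsf e$. Hence
$$\|\Pi'-\Pi\|_F=\sqrt{2/N}\,\|(I-\Pi')U\|_F\le C\mathsf e/\sqrt N.$$
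Near $\Sigma\Sigma^\top/N$, the matrix $U/\sqrt N$ is a Lipschitz function of $\Pi$. Thus $\|U'-U\|_F\le C\mathsf e$. The identity $Y'-Y=H'(U'-\tilde U)$ now gives Eq. (B6).

**Lemma 2.** *For a constant $C_1$, the following hold with probability $1-O(N^{-10})$. The graph is tame, $\max_i|Y_i|\le C_1$, and, uniformly in $i$,*
$$Y_i\Lambda=n_i\Phi/\tilde d_i+O(1/\log d). \tag{B7}$$
*Moreover, every node has $O(d/\log d)$ neighbors $j$ with $|d_j-d|>d^{3/4}+1$.*

*Proof.* Let $A^{(i)}$ be obtained by deleting the edges at $i$. If it is tame, let $F_i$ be the set of $j$ such that
$$|Y_j^{(i)}-\Sigma_j|>d^{-1/4}\quad\text{or}\quad|d_j^{(i)}-d|>d^{3/4}.$$
Otherwise let $F_i$ be empty. By Eqs. (B2) and (B5), $|F_i|\le CNd^{-1/2}$.

The set $F_i$ is independent of the edges at $i$. With $k=\lceil30d/\log d\rceil$, the probability that $i$ has at least $k$ neighbors in $F_i$ is therefore at most
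$$(eC\sqrt d/k)^k\le e^{-(15-o(1))d}\le N^{-11}.$$
Assume that this happens for no $i$ and that the event in Eq. (B1) holds. Then every $A^{(i)}$ is tame, since $\|A-A^{(i)}\|=\sqrt{d_i}\le(C_0+o(1))\sqrt d$. This proves the last assertion.

Let $m=\max_i|Y_i|$. By Eq. (B5), $m\ge1/2$. Equation (B6) gives $\|Y^{(i)}-Y\|_F\le Cm$. Consequently,
$$\sum_{j\sim i}|Y_j-\Sigma_j|\le\sqrt{d_i}\,Cm+d_id^{-1/4}+Ckm\le\frac{Cmd}{\log d}.$$
Row $i$ of Eq. (B4) now gives $Y_i\Lambda=n_i\Phi/\tilde d_i+O(m/\log d)$. Since $\|\Lambda^{-1}\|\le C$, we obtain $m\le C+Cm/\log d$. Thus $m$ is bounded, and Eq. (B7) follows. ∎

## Appendix C: Splitting of the community eigenvalue

For a symmetric matrix $X$, let $X^\circ$ denote its traceless part.

**Lemma 3.** *In the GN model, $\sqrt{Nd}\,\Lambda^\circ$ converges in distribution to a nondegenerate centered Gaussian element $Z$ of the space of traceless symmetric matrices.*

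*Proof.* Let $\mathcal E$ be the event that $A$ is tame and $\max_i|Y_i|\le C_1$. Set $\Lambda^\circ=0$ outside $\mathcal E$.

Each permutation $g$ of $[q]$ satisfies $\phi_{g(a)}=\phi_aO_g$ for an orthogonal matrix $O_g$. These matrices form the standard irreducible representation of the symmetric group. A permutation of the nodes that induces $g$ preserves the law of $A$ and the event $\mathcal E$, and it conjugates $\Lambda$ by $O_g$. Hence the symmetric matrix $\mathbb E\Lambda^\circ$ commutes with every $O_g$. It is therefore scalar, and so it is zero.

Suppose that $A,A'\in\mathcal E$ differ only in the pair $\{i,j\}$. Equation (B6) gives $\|Y'-Y\|_F\le C/d$. Therefore $\Omega=Y'^\top\tilde D'Y/(Nd)$ satisfies $\|\Omega-I\|\le C/(d\sqrt N)$. Applying Eq. (B4) to both graphs gives the exact identity
$$(\Lambda'-\Lambda)\Omega=\frac{Y'^\top(A'-A)Y-Y'^\top(\tilde D'-\tilde D)Y\Lambda}{Nd}+[\Omega-I,\Lambda^\circ], \tag{C1}$$
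where the bracket is a commutator. Define
$$\Gamma_{ab}=\phi_a^\top\phi_b+\phi_b^\top\phi_a-\theta(\phi_a^\top\phi_a+\phi_b^\top\phi_b),$$
$$\zeta_i=|Y_i-\Sigma_i|+\mathbf 1\{d_i<\delta d+1\}+d^{-1/2}.$$
By Eqs. (B2) and (B5), $\sum_i\zeta_i^2\le CN/d$. Equation (C1) yields
$$\Lambda'-\Lambda=\frac{(A'_{ij}-A_{ij})\Gamma_{\sigma_i\sigma_j}}{Nd}+O\Big(\frac{\zeta_i+\zeta_j}{Nd}+\frac{\|\Lambda^\circ\|_F}{d\sqrt N}\Big). \tag{C2}$$

Now put
$$L=\frac1{Nd}\sum_{i<j}(A_{ij}-p_{\sigma_i\sigma_j})\Gamma^\circ_{\sigma_i\sigma_j},\qquad F=\Lambda^\circ-L.$$
Both have mean zero. For independent Bernoulli variables, the Efron–Stein inequality [17] states that
$$\mathbb E\|F\|_F^2\le\sum_ep_e(1-p_e)\,\mathbb E\|F(A)-F(A^e)\|_F^2,$$
where $A^e$ is $A$ with the pair $e$ flipped.

A flip changes the probability of a graph by a factor of at most $CN$. Thus $A$ and $A^e$ both lie in $\mathcal E$ except with probability $O(N^{-9})$. In the exceptional case, the increment of $F$ is bounded. Since $p_e\le Cd/N$, summing the squared errors in Eq. (C2) gives
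$$\mathbb E\|F\|_F^2\le\frac C{Nd^2}+\frac Cd\,\mathbb E\|\Lambda^\circ\|_F^2.$$
Also $\mathbb E\|\Lambda^\circ\|_F^2\le2\mathbb E\|F\|_F^2+C/(Nd)$. It follows that $\mathbb E\|F\|_F^2\le C/(Nd^2)$, so $\sqrt{Nd}\,F\to0$ in probability.

Finally, $L$ is a linear combination of the centered edge counts within and between the communities. These are independent binomial variables whose variances are asymptotic to positive multiples of $Nd$. Hence $\sqrt{Nd}\,L$ has a Gaussian limit. Since $\Gamma_{aa}=2(1-\theta)\phi_a^\top\phi_a$, the span of the $\Gamma_{ab}$ contains every $\phi_a^\top\phi_b+\phi_b^\top\phi_a$. It is thus the space of all symmetric matrices, so the limit is nondegenerate. ∎

## Appendix D: Proof of the limit shapes

We first explain how a limit shape determines the primary holes. A superscript $t$ on a Euclidean set denotes its closed $t$-neighborhood.

**Lemma 4.** *Let $Q$ be a finite union of compact convex sets $Q_a$, and let $b$ be the $l$th Betti number of their nerve. There is $\rho_0>0$ with the following property. For $0<2\eta<\rho<\rho_0$, every finite metric space $X$ sufficiently close to $Q$ in $d_{\rm GH}$ has exactly $b$ Vietoris–Rips bars of dimension $l$ with birth at most $\eta$ and death greater than $\rho$.*

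*Proof.* By compactness, there is $\rho_0>0$ such that the sets $Q_a^t$ have the same nerve for all $0\le t\le\rho_0$. By the nerve theorem, the inclusions among these $Q^t$ induce isomorphisms in homology.

If $d_{\rm GH}(X,Q)<\epsilon/2$, there is a map $\chi:X\to Q$ that changes distances by at most $\epsilon$ and has $\epsilon$-dense image. Let $\check C_t$ be the nerve of the closed $t$-balls centered at $\chi(x)$, $x\in X$. For $\epsilon\le t\le t'-\epsilon$ and $t'\le\rho_0$,
$$Q\subseteq\chi(X)^t\subseteq Q^t\subseteq\chi(X)^{t'}\subseteq Q^{t'}.$$
The outer inclusion has rank $b$ on $H_l$, and $\dim H_l(Q^t)=b$. Hence $H_l(\check C_t)\to H_l(\check C_{t'})$ has rank $b$.

The Vietoris–Rips complexes of $X$ satisfy $\check C_t\subseteq\mathrm{VR}_{2t+\epsilon}$ and $\mathrm{VR}_t\subseteq\check C_{t+\epsilon}$. For small $\epsilon$ we therefore have
$$\check C_\epsilon\subseteq\mathrm{VR}_\eta\subseteq\check C_{\eta+\epsilon}\subseteq\check C_{\eta+2\epsilon}\subseteq\mathrm{VR}_\rho\subseteq\check C_{\rho+\epsilon}.$$
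The outer and innermost maps both have rank $b$. So does $H_l(\mathrm{VR}_\eta)\to H_l(\mathrm{VR}_\rho)$, and this rank is the required number of bars. ∎

From now on we work on the events of Lemmas 1(ii) and 2, where $\tilde D=D$ and $P=HMH^{-1}$.

*Proof of Theorem 3.* By Eqs. (B5) and (B7), $Y_i=x_i\Phi\Theta^{-1}+o(1)$ uniformly in $i$. Lemma 1(iii) shows that $\{Y_i\}$ converges to $K\Phi\Theta^{-1}$ in Hausdorff distance. By Eq. (B4), $\Psi=YO$ for an orthogonal matrix $O$. The map $x\mapsto x\Phi\Theta^{-1}$ is affine and injective on $\Delta$, so it preserves convexity and the nerve. Lemma 4, applied after rescaling, completes the proof. ∎

*Proof of Theorems 1, 4(b), and 4(c).* The spectral decomposition of $M$ gives
$$(e^{\tau P})_i=e^\tau\pi_{\rm st}+N^{-1}Y_ie^{\tau\Lambda}V^\top+v_i(\tau),\qquad v_i(\tau)=(He^{\tau M}\Pi_0H^{-1})_i, \tag{D1}$$
where $\pi_{\rm st}$ is the stationary distribution of the walk. Here $|v_i(\tau)|\le Ce^{C\tau/\sqrt d}$ and $V^\top V/N=I+o(1)$.

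Let $\mu=\theta+O(d^{-1/2})$ be the largest eigenvalue of $\Lambda$, and let $\Xi_\tau=e^{\tau(\Lambda-\mu I)}$. For every $\tau\ge\tau_+$,
$$\sqrt Ne^{-\tau\mu}|v_i(\tau)|\le C\exp\big[-\theta(\log N)^{2/3}+O(\sqrt{\log N})\big]=o(1).$$
Consequently, uniformly in $i$, $j$, and $\tau\ge\tau_+$,
$$\sqrt Ne^{-\tau\mu}\,\big|(e^{\tau P})_i-(e^{\tau P})_j\big|=|(Y_i-Y_j)\Xi_\tau|+o(1). \tag{D2}$$
The set $K\Phi$ contains a ball and $\|\Xi_\tau\|=1$. Hence the diameter of $K\Phi\Xi_\tau$ is bounded below, and we may normalize to obtain
$$\sup_{\tau\ge\tau_+}d_{\rm GH}\Big(\widehat{X(\tau)},\ \widehat{K\Phi e^{\tau\Lambda^\circ}}\Big)\to0\quad\text{in probability}. \tag{D3}$$

For $\tau\le\tau_\dagger/\omega$, Lemma 3 gives $e^{\tau\Lambda^\circ}\to I$ uniformly. Since $\Phi\Phi^\top=qI-\mathbf 1\mathbf 1^\top$, the set $K\Phi$ is similar to $K$. This proves Eq. (4).

By Eq. (3), $\mathcal C$ consists of all nonempty subsets of $[q]$ of size at most $k$. This skeleton of a simplex has reduced homology only in dimension $k-1$, of rank $\binom{q-1}k$. Lemma 4 completes the proof of Theorem 1.

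Theorem 4(b) follows from Eq. (D3), Lemma 3, and stability.

For Theorem 4(c), note that $Z$ has simple eigenvalues almost surely. Thus, uniformly for $\tau\ge\omega\tau_\dagger$, the matrix $\Xi_\tau$ is within $o(1)$ of a rank-one projection, in probability. By Eq. (D2), $\widehat{X(\tau)}$ is within $o(1)$ of a finite subset of a line. The Vietoris–Rips complexes of such a set have no homology in positive dimensions. Indeed, the link of the leftmost point is a simplex or is empty, so the points can be removed one at a time without changing that homology. Stability finishes the proof. ∎

## Appendix E: Proof of the absence of holes at short timescales

We prove Theorem 4(a). All estimates are uniform in $0<\tau\le\tau_-$. In this range $\tau\le Cd$, and the middle term in Eq. (D1) has norm at most $CN^{-1/2}e^{\tau\mu}=o(1)$. Put $\bar v=\max_i|v_i(\tau)|$. We show that whp
$$\min_i|v_i|\ge1-o(1),\qquad\max_{i\ne j}|\langle v_i,v_j\rangle|=o(\bar v^2). \tag{E1}$$

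This suffices for the following reason. By Eq. (E1), distances between distinct rows of $e^{\tau P}$ are within $o(\bar v)$ of the metric $(|v_i|^2+|v_j|^2)^{1/2}$, whose diameter is at least $\bar v$. In any Vietoris–Rips complex of that metric, every other nonisolated vertex is adjacent to a fixed vertex minimizing $|v_i|$. The complex is therefore a cone together with isolated points, and stability gives the theorem.

**Step 1: Localization.** Let $R=\lceil(\log N)^{2/3}\rceil$. For nodes $i,j$, let $W$ be the union of their graph balls of radius $R$. By Eq. (B2), $|W|=N^{o(1)}$.

Whp, for all $i,j$, the subgraph induced on $W$ has at most one cycle whenever it is connected. To see this, note that it then has a spanning tree of depth at most $3R+1$. Two additional edges would give a connected subgraph with at most $12R+5$ nodes and more edges than nodes. A minimal such subgraph is a path with two extra edges. The expected number of these is at most
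$$\sum_{k\le12R+5}k^4N^k(Cd/N)^{k+1}=N^{-1+o(1)}.$$

Let $P_W$ and $M_W$ be the principal submatrices on $W$. Equation (B3) gives $\|M_W\|\le Cd^{-1/2}$. Call a node $a$ *central* if its ball of radius $R-1$ lies in $W$. For such $a$, let $w_a(s)$ be row $a$ of $e^{sP_W}$, extended by zero.

For $k<R$, row $a$ of $P_W^k$ equals row $a$ of $P^k$. By Lemma 2, the latter differs from row $a$ of $HM^k\Pi_0H^{-1}$ by $O(N^{-1/2})$. Comparing the power series gives
$$|w_a(\tau)-v_a(\tau)|\le\frac C{\sqrt N}\sum_{k<R}\frac{\tau^k}{k!}+C\sum_{k\ge R}\frac{(C\tau/\sqrt d)^k}{k!}=o(1). \tag{E2}$$
Here the first sum is at most $N^{o(1)}$, and $\tau/\sqrt d=o(R)$. The $a$th entry of $w_a(\tau)$ is at least one, which proves the first part of Eq. (E1).

**Step 2: Local spectral measures.** For central $a$, let $\nu_a$ be the spectral measure of $M_W$ at $a$. Its $k$th moment, for fixed $k$, is $(P^k)_{aa}$, a weighted count of closed walks.

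The last assertion of Lemma 2 and the degree bounds give
$$\sum_{u'\sim u}\frac1{d_ud_{u'}}=\frac{1+o(1)}d\quad\text{uniformly in }u.$$
This remains true when boundedly many neighbors are omitted. For even $k$, the walks that traverse each edge of a tree exactly twice therefore contribute $(\mathrm{Cat}_{k/2}+o(1))d^{-k/2}$, where $\mathrm{Cat}$ denotes the Catalan numbers.

Every other closed walk has fewer than $k/2$ freely chosen nodes. Indeed, if its trace contains a cycle, that cycle and the path to it are forced by Step 1, and every edge off the cycle is traversed at least twice. Each free node has at most $Cd$ choices, and each step has weight at most $C/d$. These walks thus contribute $o(d^{-k/2})$.

By the method of moments, $\nu_a$ dilated by $\sqrt d$ converges to the semicircle law, uniformly in $W$ and $a$. That law has no atoms. With $h=d^{-3/4}$, we conclude that
$$\epsilon_N:=\sup_{W,a,x}\nu_a([x-h,x+h])\to0. \tag{E3}$$

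**Step 3: Separating two nodes.** Fix $i\ne j$. If $W$ is disconnected, $w_i$ and $w_j$ have disjoint supports, and Eq. (E2) suffices.

Otherwise, at most two edges join $i$ to the component of $j$ in $W\setminus\{i\}$, since three would create two cycles. Let $\mathcal A$ consist of $i$, $j$, and the endpoints of these edges. It has at most four nodes, all central.

Put $f_a(s)=\int e^{sx}\,d\nu_a(x)$. Since $H^{\pm1}$ are bounded and $e^{sM_W}$ is positive definite,
$$C^{-1}f_a(2s)\le|w_a(s)|^2\le Cf_a(2s),\qquad(e^{sP_W})_{aa'}\le C\sqrt{f_a(s)f_{a'}(s)}.$$
Define $\gamma$ by $e^{2\tau\gamma}=\max_{a\in\mathcal A}f_a(2\tau)$. Equation (E2) gives $e^{\tau\gamma}\le C\bar v$. For $a\in\mathcal A$ and $0\le s\le\tau$, Jensen's inequality gives $f_a(2s)\le e^{2s\gamma}$, and hence $|w_a(s)|\le Ce^{s\gamma}$.

Split the integral defining $f_a(s)$ at $\gamma\pm h$. Use Cauchy–Schwarz and Eq. (E3) on the middle part, and $f_a(2\tau)\le e^{2\tau\gamma}$ on the upper part. This gives
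$$e^{-s\gamma}f_a(s)\le e^{-sh}+\sqrt{\epsilon_N}+e^{-\tau h}.$$
Therefore
$$\int_0^\tau e^{-s\gamma}f_a(s)\,ds\le\frac2h+\tau\sqrt{\epsilon_N}=o(d). \tag{E4}$$

Write $P_W=P_0+E$, where $E$ contains the entries belonging to the one or two separating edges. These entries are at most $C/d$. Duhamel's formula reads
$$e^{\tau P_W}-e^{\tau P_0}=\int_0^\tau e^{sP_0}E\,e^{(\tau-s)P_W}\,ds.$$
Entrywise, $0\le e^{sP_0}\le e^{sP_W}$. For $u\in\{i,j\}$, row $u$ of the integral thus has norm at most
$$\frac Cd\,e^{\tau\gamma}\sum_{a\in\mathcal A}\int_0^\tau e^{-s\gamma}\sqrt{f_u(s)f_a(s)}\,ds=o(\bar v),$$
by Eq. (E4). Rows $i$ and $j$ of $e^{\tau P_0}$ have disjoint supports. Together with Eq. (E2), this proves Eq. (E1). ∎

## Appendix F: Proof of the list recovery criterion

**Sufficiency.** Recall that whp $\Psi=YO$ with $O$ orthogonal. By Eq. (B5), all but $o(N)$ rows $\Psi_i$ lie within $d^{-1/4}$ of $\phi_{\sigma_i}O$.

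Call a row *dense* if at least $N\min_a\pi_a/2$ rows lie within $2d^{-1/4}$ of it. Every dense row is within $3d^{-1/4}$ of one of the $q$ distinct points $\phi_aO$, and each of these points has a dense row that close. The dense rows thus form $q$ well-separated groups. Select one center from each group, and assign every node to its nearest center.

This recovers the partition up to $o(N)$ nodes. As all degrees are $O(d)$, the group sizes and edge counts estimate $\pi$ and $B$ consistently, up to naming. Choose the best fitting of the $q!$ namings. Whp the center near $\phi_aO$ is then named $g(a)$ for a symmetry $g$.

Let $\hat x_i$ be the barycentric coordinates of $(P\Psi)_i$ with respect to the named centers. By Eq. (B7),
$$(P\Psi)_i=Y_i\Lambda O=x_i\Phi O+o(1)$$
uniformly in $i$. Hence $\hat x_i$ is within $o(1)$ of $x_i$ with its coordinates permuted by $g$. Lemma 1(iii) shows that $\hat x_i$ is within $o(1)$ of $K_{g(\sigma_i)}$.

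Fix $\epsilon>0$ so small that the neighborhoods $K_a^\epsilon$ have nerve $\mathcal C$. Whp, for every $i$, the set $\{a:\hat x_i\in K_a^\epsilon\}$ is a face containing $g(\sigma_i)$. Output any member of $\mathcal F$ containing this face. All steps take polynomial time.

**Necessity.** Suppose that a face $S$ is contained in no member of $\mathcal F$. Fix an estimator and a symmetry $g$, and put $S'=g^{-1}S$. By noncriticality, $\mathcal I(S')=\mathcal I(S)<1$.

Let $x$ attain $\kappa(S')$, and set $z=ce^{-\kappa(S')}x$. Equation (A1) gives $J_a(z)\le\mathcal I(S')<1$ for every $a\in S'$. Let $m_a$ be the number of nodes of $T(z)$ with label $a$. By Lemma 1(i), $\min_{a\in S'}m_a\to\infty$ in probability.

Reveal the graph, any randomness used by the estimator, and the labels outside $T$. These determine $T(z)$. Then reveal the labels in $T\setminus T(z)$. The community sizes now determine all the numbers $m_a$.

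The nodes of $T(z)$ are pairwise nonadjacent, and they have identical numbers of neighbors and of nonneighbors among the revealed nodes of each community. Every arrangement of the remaining labels therefore has the same likelihood. The conditional distribution of the arrangement is uniform.

Each list omits $g(a)$ for some $a\in S'$. Hence there is an $a\in S'$ such that at least $|T(z)|/q$ nodes of $T(z)$ have lists omitting $g(a)$. The conditional probability that none of these nodes has label $a$ is at most $(1-1/q)^{m_a}$, which tends to zero in probability. Summing over the finitely many symmetries $g$, we find that the estimator fails whp. ∎
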